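# Aggregation versus Deletion of Edge Constraints: The Exact Worst-Case Gap for the Theta Body

Claude

*Autonomous unpublished manuscript*

**Abstract**

The theta body of a graph with $m$ edges is defined by a semidefinite program with one equation per edge. We ask how much is lost when these equations are aggregated into $\lceil\delta m\rceil$ rows, for a fixed $\delta\in(0,1]$, by a matrix that may depend on the graph but not on the vertex weights. We prove that the best possible worst-case factor is exactly $\lceil 1/\delta\rceil$, and that it is attained by deleting equations. The lower bound persists when the aggregated equations are replaced by as many arbitrary valid quadratic inequalities, together with polynomially many valid linear ones. If a bounded number of aggregated relaxations with $\lceil\delta m\rceil$ rows each may be intersected, then the best factor on graphs of large average degree becomes $1/\sqrt\delta$, again achieved by deletion. Finally, there are graphs on which every way of summing the equations in pairs loses an arbitrarily large factor, although deleting a suitable half of them loses at most a factor of two.

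*Keywords.* Theta body, constraint aggregation, Shor relaxation, leverage scores, random graphs

## 1 Introduction

There are two simple ways to reduce the number of equations in a relaxation. One can delete some of them, or one can aggregate them into fewer linear combinations. Deletion is a special case of aggregation. It looks like a wasteful one, since an aggregation can retain some information about every equation.

For the stable set problem, Zhou, Gupte and Yıldırım [16] recently studied the Shor relaxations obtained by aggregating the edge equations $x_ux_v=0$. Particular aggregations had been considered in [7, 11]. The known results suggest that very few rows can go a long way. The intersection of all one-row relaxations is the theta body [16, Theorem 4.4], and for a complete graph a single row gives the theta body [16, Observation 6.1]. If the vertex weights are known, then one row formed from optimal dual multipliers gives the weighted theta number [16, Section 7]; see also [12].

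These results use infinitely many aggregations, a special graph, or a solution of the original program. We ask what a single aggregation can guarantee when it must be chosen before the weights. In particular, *is there a way to aggregate that has a better guarantee than deletion with the same number of rows?*

We are not aware of earlier work on this question. The closest result in spirit is due to Bodur et al. [2], who showed that the original rows of a packing integer program approximate its aggregation closure within a factor of two. There, each row is convexified separately and the number of rows is not limited. Random aggregation is analysed in [10, 4], with guarantees for the optimal value of a given program. Lower bounds for general semidefinite formulations [9] address superpolynomial size, whereas we compare $\delta m$ constraints with $m$.

### 1.1 Our Contributions

Our main results are Theorems 3.1, 3.3 and 5.1. In the first two, the fraction $\delta$ of retained rows is fixed and the worst case is taken over graphs.

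Theorem 3.1 answers the question above in the negative. The optimal worst-case factor with $\lceil\delta m\rceil$ rows is exactly $\lceil1/\delta\rceil$, and deletion attains it. Thus, saving even one percent of the rows can cost a factor arbitrarily close to two. By Corollary 3.2, no other choice of $\lceil\delta m\rceil$ valid quadratic constraints gives a Shor relaxation with a better guarantee. Theorem 3.3 treats closures over boundedly many aggregations. On graphs of large average degree, their optimal factor tends to $1/\sqrt\delta$ as the number of aggregations grows.

Both lower bounds come from Theorem 5.1, which concerns certain random multipartite graphs. It shows that, on most of their maximum cliques, an aggregation imposes essentially only the equations whose leverage scores are close to one. The remaining equations can be violated, and the errors can be cancelled elsewhere in the graph at negligible cost. This requires the graph to be far from having any symmetry: on complete multipartite graphs, aggregation is quadratically better than deletion (Example 1).

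Section 2 defines the relaxations. Section 3 states the two worst-case results and proves their upper bounds. Section 4 constructs the graphs and establishes the key norm estimate. Section 5 proves Theorem 5.1 and the lower bounds, and Section 6 lists open questions. The routine facts about random graphs are proved in Appendix A.

### 1.2 Notation

Graphs $G=(V,E)$ are simple, with $n$ vertices, $m\ge1$ edges and maximum degree $\Delta$. For $S\subseteq V$, we write $E[S]$ for the edges inside $S$, $\chi^S$ for the incidence vector, and $x(S)=\sum_{u\in S}x_u$. The all-ones vector is $\mathbf 1$, the all-ones matrix is $J$, and $\mathbf 1_e$ is the unit vector of an edge $e$. For a symmetric matrix $X$, the vector $X_E\in\mathbb R^E$ lists its entries on the edges. Conversely, for $b\in\mathbb R^E$, the symmetric matrix $\operatorname{mat}(b)$ has entries $b_{uv}$ on the edges and zeros elsewhere. The Euclidean and operator norms are both denoted by $\|\cdot\|$, and the Frobenius norm by $\|\cdot\|_F$.

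## 2 Background & Preliminaries

### 2.1 Aggregated relaxations

Let $\mathcal K=\{(x,X): \operatorname{diag}(X)=x,\ X\succeq xx^\top\}$ be the Shor lifting of $\{0,1\}^V$. For a real matrix $B$ with columns indexed by $E$, the aggregated relaxation of [16] is
$$\mathsf R(G,B)=\{x:\ (x,X)\in\mathcal K \text{ and } BX_E=0\text{ for some }X\}.$$
The theta body is $\mathsf{TH}(G)=\mathsf R(G,I)$. We call $B$ a *deletion* if its rows are unit vectors. Following [16], $B$ is *feasibility-preserving* if the binary solutions of $B(xx^\top)_E=0$ are exactly the incidence vectors of stable sets. The identity has this property, and so does any matrix with an all-ones row.

We measure a relaxation $\mathsf R$ by
$$\operatorname{gap}(\mathsf R)=\sup_{w\ge0,\ w\neq0}\ \frac{\max\{w^\top x:x\in\mathsf R\}}{\max\{w^\top x:x\in\mathsf{TH}(G)\}}.$$
The theta body satisfies $x(C)\le1$ for every clique $C$, and for perfect graphs it is described by these inequalities and $x\geq0$ [8, Section 9.3]. Hence $\operatorname{gap}(\mathsf R)\ge x(C)$ for every $x\in\mathsf R$ and every clique $C$. Our upper bounds use the following fact.

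**Observation 2.1.** *Let $(x,X)\in\mathcal K$ and suppose that $X$ vanishes on $E[S]$. Let $x^S$ agree with $x$ on $S$ and be zero elsewhere. Then $x^S\in\mathsf{TH}(G)$.*

*Proof.* Replace the rows and columns of $X$ outside $S$ by zeros. □

We also use Turán's theorem [15]: a graph with $s$ vertices and average degree $d$ has a stable set of size at least $s/(d+1)$.

### 2.2 Quadratic cuts

A *cut* is a polynomial
$$h(x)=h_0+\sum_uh_ux_u+\sum_{\{u,v\}}h_{uv}x_ux_v$$
that is nonnegative at the incidence vector of every stable set. Square terms are unnecessary because $X_{uu}=x_u$. The linearization $h(x,X)$ is obtained by replacing $x_ux_v$ with $X_{uv}$. The *edge part* of $h$ is the vector $(h_{uv})_{uv\in E}$.

A family $\mathcal H$ of cuts is *compatible* with $B$ if all of its edge parts lie in the row space of $B$. For example, linear cuts are compatible with every $B$. We write $\mathsf R(G,B,\mathcal H)$ for the relaxation obtained by adding $h(x,X)\ge0$, $h\in\mathcal H$, to the definition of $\mathsf R(G,B)$.

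## 3 Aggregation versus Deletion

In this section, we state the worst-case results and prove their upper bounds. The lower bounds use graphs $G_r$, which are constructed in Section 4 for all large $r$. Each $G_r$ is connected and $r$-partite, and has minimum degree at least $r$.

### 3.1 A Single Aggregation

**Theorem 3.1.** *Let $\delta\in(0,1]$ and $k=\lceil1/\delta\rceil$.*

i) *Every graph $G$ has a deletion $B$ with at most $\lceil\delta m\rceil$ rows such that $\mathsf R(G,B)\subseteq k\,\mathsf{TH}(G)$. For $\delta<1$, an all-ones row can be appended within the same budget, which makes $B$ feasibility-preserving.*

ii) *Let $\varepsilon>0$ and let $r$ be sufficiently large in terms of $\delta$ and $\varepsilon$. Let $B$ be any matrix for $G_r$ with at most $\lceil\delta m\rceil$ rows, and let $\mathcal H$ be any compatible family of at most $n^{\sqrt r}$ cuts. Then there are a clique $C$ and a point $x\in\mathsf R(G_r,B,\mathcal H)$ with $x(C)\ge k-\varepsilon$.*

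*Consequently,*
$$\sup_G\ \inf_{B\in\mathbb R^{\lceil\delta m\rceil\times m}}\operatorname{gap}(\mathsf R(G,B))=\lceil1/\delta\rceil .$$

***Proof of Theorem 3.1(i).*** For $k=1$, take $B=I$. For $k\ge2$, order the vertices so that the first two are adjacent, and let $d_v$ be the number of neighbours preceding $v$. Assign each vertex in turn to one of $k$ classes $S_1,\dots,S_k$, choosing a class that contains the fewest of its earlier neighbours. The set $F$ of edges inside the classes satisfies
$$|F|\le\sum_v\lfloor d_v/k\rfloor<m/k\le\delta m,$$
where the strict inequality comes from the second vertex. Thus $|F|+1\le\lceil\delta m\rceil$.

Let $B$ retain the equations of $F$. If $x\in\mathsf R(G,B)$, then $x=\sum_jx^{S_j}\in k\,\mathsf{TH}(G)$ by Observation 2.1 and convexity. □

Part (ii) is proved in Section 5.2. Some restriction on the cuts is necessary, because the $m$ cuts $X_{uv}\ge0$, $uv\in E$, together with one all-ones row, give the theta body. The compatibility condition nevertheless covers every formulation with few quadratic constraints.

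**Corollary 3.2.** *Fix $\delta\in(0,1]$, $\varepsilon>0$ and $d\geq1$, and let $r$ be sufficiently large. Consider a system consisting of the equations $x_u^2=x_u$, at most $\lceil\delta m\rceil$ other quadratic equations or inequalities, and at most $n^d$ linear inequalities, all valid for the stable sets of $G_r$. Its Shor relaxation, in which each constraint is linearized and no products of constraints are added, has gap at least $\lceil1/\delta\rceil-\varepsilon$.*

*Proof.* Let the rows of $B$ be the edge parts of the quadratic constraints. Let $\mathcal H$ contain the quadratic and linear constraints, with each equation written as two cuts. Then $\mathcal H$ is compatible with $B$, and $|\mathcal H|\le2m+n^d\le n^{\sqrt r}$. The Shor relaxation contains $\mathsf R(G_r,B,\mathcal H)$, so Theorem 3.1(ii) applies. □

The next example shows why the lower bound is not a matter of counting cliques and dimensions.

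*Example* 1. Let $G$ be complete $r$-partite with parts of size $N$, and split each part into groups of size $g$, where $g$ divides $N$. For any two groups in different parts, sum the $g^2$ equations between them. The resulting matrix $B$ has $m/g^2$ rows.

Let $(x,X)$ be feasible and let $C$ be a maximal clique. Let $S_1,\dots,S_r$ be the groups that meet $C$, and let $S$ be their union. Since $2X_{uv}\le x_u+x_v$,
$$x(S)^2\le(\chi^S)^\top X\chi^S=\sum_i(\chi^{S_i})^\top X\chi^{S_i}\le g\,x(S).$$
Hence $x(C)\le g$. As $G$ is perfect, the gap is at most $g$.

On the other hand, any deletion with $m/g^2$ rows retains at most $\binom r2/g^2$ edges of some maximal clique. By Turán's theorem, its gap is at least $r/(1+(r-1)/g^2)$, which tends to $g^2$ as $r\to\infty$. ◇

### 3.2 Closures over Boundedly Many Aggregations

We now intersect several relaxations after projecting them, as in the aggregation closures of [16]. The closure over all matrices has gap one. The next result determines what a bounded number of matrices can achieve.

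**Theorem 3.3.** *Let $\delta\in(0,1]$ and $\varepsilon>0$.*

i) *There are $t$ and $d$ such that every graph of average degree at least $d$ has deletions $B^1,\dots,B^t$, each with at most $\delta m$ rows, for which $\bigcap_j\mathsf R(G,B^j)$ has gap at most $1/\sqrt\delta+\varepsilon$.*

ii) *Fix $t$ and let $r$ be sufficiently large. For any matrices $B^1,\dots,B^t$, each with at most $\lceil\delta m\rceil$ rows, $\bigcap_j\mathsf R(G_r,B^j)$ has gap at least $1/\sqrt\delta-\varepsilon$.*

***Proof of Theorem 3.3(i).*** Choose positive integers $q<t$ with $1/\sqrt\delta<t/q\le1/\sqrt\delta+\varepsilon$. Colour the vertices independently and uniformly by residues modulo $t$, and let $S_j$ consist of the colours $j+1,\dots,j+q$. The number $|E[S_j]|$ has mean $(q/t)^2m<\delta m$ and variance at most $2\Delta m\le4m^2/d$. By Chebyshev's inequality, if $d$ is large, then some colouring has $|E[S_j]|\le\delta m$ for all $j=1,\dots,t$.

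Let $B^j$ retain the equations of $E[S_j]$. Each vertex lies in exactly $q$ of the sets $S_j$. By Observation 2.1, any $x$ in the intersection satisfies $qx=\sum_jx^{S_j}\in t\,\mathsf{TH}(G)$. □

## 4 The Graphs $G_r$

In Example 1, the edges of a clique are aggregated with the edges of parallel cliques nearby. Our goal in this section is to construct graphs in which nothing of this kind is possible.

From now on, $r>2^{64}$ is an integer and $p=r^{-72}$. We have not optimized constants. The graphs have parts $V_1,\dots,V_r$ of size $N$, so $n=rN$. Asymptotic notation refers to $N\to\infty$ with $r$ fixed, and every error term is bounded in terms of $r$ and $N$ alone. We denote by $C=\{u_1,\dots,u_r\}$, with $u_i\in V_i$, a uniformly random $r$-clique.

### 4.1 Basic Properties

A nonnegative square matrix is *doubly substochastic* if its row and column sums are at most one. The following two lemmas are proved in Appendix A, using a random $r$-partite graph with edge probability $p$.

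**Lemma 4.1.** *For all large $N$, there is a connected $r$-partite graph with the following properties.*

i) *Every vertex has $(1+o(1))pN$ neighbours in each other part. In particular, $\Delta\le pn$.*

ii) *Every clique with $j$ vertices is contained in $C$ with probability $(1+o(1))N^{-j}p^{-\binom j2}$.*

iii) *For $i\ne j$, the biadjacency matrix $A^{ij}$ between $V_i$ and $V_j$ satisfies $\|A^{ij}-pJ\|=o(N)$.*

iv) *Every doubly substochastic $W\in\mathbb R^{V\times V}$ satisfies*
$$\sum_{(u,v):\,uv\in E}\ \ \sum_{(u',v'):\,u'v'\in E\setminus\{uv\}}W_{uu'}W_{vv'}\le14p^2n^2,$$
*where both sums are over ordered pairs.*

Property (iv) says that a fractional permutation of the vertices sends only an $O(p)$ fraction of the edges to other edges. It is a variant of the asymmetry of random graphs [5, 14].

**Lemma 4.2.** *For all large $N$, such a graph also has the following properties.*

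i) *For every $F\subseteq E$, with probability at least $1-6/\sqrt r$ we have $|F\cap E[C]|\le(|F|/m+r^{-1/4})\binom r2$.*

ii) *Given at most $n^{\sqrt r}$ vertex sets, each of size at most $2r^5$, with probability at least $1-1/r$ the clique $C$ meets each of them in at most $\sqrt r$ vertices.*

### 4.2 A Norm Bound

The next proposition is the main technical step. The trivial bound for the norm in (1) is of order $r\|b\|_\infty$, and it is attained when $Q$ maps $C$ to a parallel clique. We need a bound of smaller order.

**Proposition 4.3.** *For all large $N$, the graph of Lemma 4.1 has the following property. Let $Q\in\mathbb R^{E\times E}$ have zero diagonal and $\|Q\|\le1$. Then, with probability at least $1-1/r$,*
$$\|\operatorname{mat}(Qb)\|\le2r^{3/4}\|b\|_\infty\quad\text{for all }b\in\mathbb R^E\text{ supported on }E[C].\tag{1}$$

*Proof.* For $e\in E$, put $M_e=\operatorname{mat}(Q\mathbf 1_e)$. Then $\|M_e\|_F^2\le2$, and $M_e$ is supported on $E\setminus\{e\}$. We will show that most products of three of these matrices are negligible, and then apply the trace method.

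*Step 1: Projectors attached to the vertices.* For $\xi,\zeta\in\mathbb R^V$, we have $\xi^\top M_e\zeta=(Q^\top z)_e$, where $z_{uv}=\xi_u\zeta_v+\xi_v\zeta_u$. Therefore,
$$\sum_{e\in E}(\xi^\top M_e\zeta)^2\le\|z\|^2\le2\sum_{(u,v):\,uv\in E}\xi_u^2\zeta_v^2\le2\|\xi\|^2\|\zeta\|^2.\tag{2}$$
Letting $\zeta$ run over the unit vectors of the vertices and using the third expression in (2), we obtain
$$\sum_{e\in E}M_e^2\preceq2\Delta I\preceq2pn\,I.\tag{3}$$

Define $\Sigma_u=(pN)^{-1}\sum_{v:\,uv\in E}M_{uv}^2$. Then $\operatorname{tr}\Sigma_u\le2r$, and (3) gives $\sum_u\Sigma_u\preceq4rI$. Put $\tau=r^{-24}$. Let $\Pi_u$ be the spectral projector of $\Sigma_u$ for its eigenvalues greater than $\tau$, and let $\Pi_u^\perp=I-\Pi_u$. Then $\tau\Pi_u\preceq\Sigma_u$ and $\Pi_u^\perp\Sigma_u\Pi_u^\perp\preceq\tau I$. It follows that $\operatorname{rank}\Pi_u\le4r/\tau$, and that
$$W_{uu'}=\frac{\tau}{4r}(\Pi_u)_{u'u'}$$
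defines a doubly substochastic matrix.

*Step 2: Four estimates.* Let $\beta=30r^{-10}$. We claim that, for distinct indices $i,j,i',j'$ and large $N$, the squared Frobenius norm of each of the following matrices has expectation at most $\beta^2$:
$$\text{(a) } M_{u_iu_j}M_{u_{i'}u_{j'}},\qquad \text{(b) } M_{u_iu_j}\Pi_{u_i}^\perp M_{u_iu_{j'}},\qquad \text{(c) } \Pi_{u_i}M_{u_iu_j}\Pi_{u_i},\qquad \text{(d) } \Pi_{u_i}M_{u_iu_j}\Pi_{u_j}.$$
In each case, we bound the probabilities in Lemma 4.1(ii) by twice their main terms.

(a) By (3), the expectation is at most
$$2N^{-4}p^{-6}\sum_{e,f\in E}\operatorname{tr}(M_e^2M_f^2)\le2N^{-4}p^{-6}\,n(2pn)^2=o(1).$$

(b) Fix $u\in V_i$. Put $Y_v=\Pi_u^\perp M_{uv}^2\Pi_u^\perp$ if $uv\in E$, and $Y_v=0$ otherwise. Then $Y_v\succeq0$ and $\|Y_v\|_F\le\operatorname{tr}Y_v\le2$. For neighbours $v,v'$ of $u$, we have $\|M_{uv}\Pi_u^\perp M_{uv'}\|_F^2=\langle Y_v,Y_{v'}\rangle$. Moreover,
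$$\sum_{v\in V_j}Y_v\preceq pN\tau I,\qquad \sum_{v'\in V_{j'}}\operatorname{tr}Y_{v'}\le4pN.$$
Applying Lemma 4.1(iii) to each matrix entry and then the Cauchy–Schwarz inequality gives
$$\sum_{v\in V_j,\,v'\in V_{j'}}A^{jj'}_{vv'}\langle Y_v,Y_{v'}\rangle\le p\Big\langle\sum_{v\in V_j}Y_v,\sum_{v'\in V_{j'}}Y_{v'}\Big\rangle+4N\|A^{jj'}-pJ\|\le4p^3N^2\tau+o(N^2).$$
Summing over $u$ and multiplying by $2N^{-3}p^{-3}$ bounds the expectation by $8\tau+o(1)$.

(c) Apply (2) to all pairs of vectors from an orthonormal basis of the range of $\Pi_u$. This gives $\sum_e\|\Pi_uM_e\Pi_u\|_F^2\le2(4r/\tau)^2$. The expectation is thus at most $2N^{-2}p^{-1}\cdot N\cdot2(4r/\tau)^2=o(1)$.

(d) Since $M_{uv}$ is supported on $E\setminus\{uv\}$, the Cauchy–Schwarz inequality gives
$$(\xi^\top M_{uv}\zeta)^2\le2\sum_{(u',v'):\,u'v'\in E\setminus\{uv\}}\xi_{u'}^2\zeta_{v'}^2 .$$
Summing over orthonormal bases of the ranges of $\Pi_u$ and $\Pi_v$, we obtain
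$$\|\Pi_uM_{uv}\Pi_v\|_F^2\le2(4r/\tau)^2\sum_{(u',v'):\,u'v'\in E\setminus\{uv\}}W_{uu'}W_{vv'} .$$
By Lemma 4.1(iv), the expectation is at most
$$2N^{-2}p^{-1}\cdot2(4r/\tau)^2\cdot14p^2n^2=896\,r^4p/\tau^2=896\,r^{-20}.$$
This proves the claim.

*Step 3: Triple products.* In the rest of the proof, edges of $C$ are specified by fixed pairs of indices. Whether two such edges are equal, adjacent or disjoint therefore does not depend on $C$. We show that
$$\mathbb E\,\|M_eM_fM_g\|_F\le5\beta\qquad\text{whenever }e\ne f\text{ and }f\ne g.\tag{4}$$
If $f$ is disjoint from $e$ or from $g$, this follows from (a). Otherwise, let $e\cap f=\{u\}$ and $f\cap g=\{u'\}$, and write
$$M_eM_fM_g=(M_e\Pi_u^\perp M_f)M_g+M_e\Pi_u(M_f\Pi_{u'}^\perp M_g)+M_e(\Pi_uM_f\Pi_{u'})M_g .$$
The first two bracketed matrices are of type (b). The last is of type (c) if $u=u'$, and of type (d) otherwise. Since every $M_e$ has norm at most $\sqrt2$, the expectation is at most $(2\sqrt2+2)\beta\le5\beta$.

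*Step 4: The fourth moment.* Call a quadruple of edges of $C$ *principal* if it has the form $(e,e,f,f)$ or $(e,f,f,e)$ with $e\cap f\neq\emptyset$. There are at most $2r^3$ principal quadruples, and each satisfies $|\operatorname{tr}(M_{e_1}M_{e_2}M_{e_3}M_{e_4})|\le4$.

Any other quadruple either has one of these forms with $e$ and $f$ disjoint, or has an entry that differs from both of its cyclic neighbours. By (a) or (4), respectively, the absolute value of its trace has expectation at most $8\beta$. The sum of these absolute values over all nonprincipal quadruples thus has expectation at most $(r^8/16)\cdot8\beta=15r^{-2}$.

By Markov's inequality, this sum is at most $1$ with probability at least $1-1/r$. In that event, every $b$ supported on $E[C]$ satisfies
$$\|\operatorname{mat}(Qb)\|^4\le\operatorname{tr}\Big(\sum_{e\in E[C]}b_eM_e\Big)^4\le(8r^3+1)\|b\|_\infty^4 ,$$
which implies (1). □

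We now fix $N$ so large that Lemma 4.2 and Proposition 4.3 hold and the minimum degree is at least $r$. The resulting graph is $G_r$.

## 5 From Aggregations to Deletions

In this section, $G=G_r$ and $\theta=r^{-1/16}$, so that $16\theta<1$. We associate a deletion with each aggregation, and show that suitable points feasible for the deletion are nearly feasible for the aggregation.

### 5.1 The Transfer Theorem

Given $B$, let $P$ be the orthogonal projector onto its row space. The diagonal entries $P_{ee}$ are the *leverage scores* familiar from randomized linear algebra [13]. They are nonnegative and sum to $\operatorname{rank}B$. Hence the set
$$F(B)=\{e\in E:P_{ee}>1-\theta\}\quad\text{satisfies}\quad|F(B)|\le\frac{\operatorname{rank}B}{1-\theta}.\tag{5}$$

We call $(x,X)\in\mathcal K$ *diffuse on $C$* if $X$ vanishes outside $C\times C$, all $x_u\le r^{-7/8}$, and $|X_{uv}|\le r^{-15/8}$ for all $u\neq v$.

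We also need a point with room for perturbation. Choose a part $V_i$ uniformly at random, and then a uniformly random subset of it. The first and second moments of this random stable set are
$$\bar x=\frac1{2r}\mathbf 1,\qquad\bar X=\frac1{4r}\Big(I+\sum_{i=1}^r\chi^{V_i}(\chi^{V_i})^\top\Big).$$
Since $\sum_i\chi^{V_i}(\chi^{V_i})^\top\succeq J/r$, we have
$$\bar X_E=0,\qquad\bar X-\bar x\bar x^\top\succeq\frac1{4r}I.\tag{6}$$

**Theorem 5.1.** *Let $B$ be any aggregation matrix for $G_r$, and let $\mathcal H$ be a compatible family of at most $n^{\sqrt r}$ cuts. With probability at least $1-2/r$, the clique $C$ has the following property. If $(x,X)$ is diffuse on $C$ and $X$ vanishes on $F(B)$, then*
$$(1-16\theta)\,x+16\theta\,\bar x\in\mathsf R(G_r,B,\mathcal H).$$

The cuts are handled by the following lemma.

**Lemma 5.2.** *Let $h$ be a cut with $h_0=1$, and let $U(h)=\{u:h_u<-1/r\}$. If $|U(h)|>2r^5$, then $h(\bar x,\bar X)\ge r/8$.*

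*Proof.* Some part $V_i$ contains a set $U\subseteq U(h)$ of size $s=2r^4$. Every $S\subseteq U$ with $|S|=2r$ is stable, so
$$0\le h(\chi^S)\le-1+\sum_{\{u,v\}\subseteq S}h_{uv}.$$
Averaging over $S$ shows that the mean $\eta$ of $h_{uv}$ over the pairs in $U$ is at least $1/(2r^2)$.

Let $\mu_j\ge0$ be the mean of $h$ over all subsets of $V_j$. Consider the union of a uniformly random $(s/2)$-subset of $U$ and an independent uniformly random subset of $V_i\setminus U$. It has the same first and second moments as a uniformly random subset of $V_i$, except that each pair in $U$ is chosen with probability $\frac14-\frac1{4(s-1)}$. The expectation of $h$ on this stable set is therefore $\mu_i-s\eta/8$, and it is nonnegative. Thus $\mu_i\ge r^2/8$, and $h(\bar x,\bar X)=\frac1r\sum_j\mu_j\ge r/8$. □

***Proof of Theorem 5.1.*** Write $F=F(B)$ and $\lambda=16\theta$. Let $D$ be the diagonal matrix with $D_{ee}=1/(1-P_{ee})$ for $e\notin F$ and $D_{ee}=0$ for $e\in F$. Put $T=(I-P)D$. Then $BT=0$ and $\|T\|\le1/\theta$. The diagonal of $T$ equals that of the coordinate projector $I_{E\setminus F}$. Hence
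$$Q=\tfrac\theta2\,(T-I_{E\setminus F})$$
has zero diagonal and norm at most one.

Every cut has $h_0\geq0$, and we scale the cuts so that $h_0\in\{0,1\}$. By Proposition 4.3 and Lemma 4.2(ii), with probability at least $1-2/r$ both of the following hold: the bound (1), and $|C\cap U(h)|\le\sqrt r$ for every $h\in\mathcal H$ with $h_0=1$ and $|U(h)|\le2r^5$. Fix such a clique $C$.

Let $(x,X)$ be as in the statement. The vector $b=X_E$ is supported on $E[C]\setminus F$. Put $Z=\frac2\theta\operatorname{mat}(Qb)$. Then $(X+Z)_E=Tb$, and (1) gives
$$\|Z\|\le\frac2\theta\cdot2r^{3/4}\cdot r^{-15/8}=\frac{4\theta}r=\frac\lambda{4r}.$$
Define
$$x'=(1-\lambda)x+\lambda\bar x,\qquad X'=(1-\lambda)(X+Z)+\lambda\bar X.$$
We have $\operatorname{diag}(X')=x'$ and $BX'_E=(1-\lambda)BTb=0$. By (6),
$$X'-x'x'^\top\succeq(1-\lambda)(X-xx^\top)+\lambda(\bar X-\bar x\bar x^\top)+(1-\lambda)Z\succeq\Big(\frac\lambda{4r}-\|Z\|\Big)I\succeq0 .$$
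Thus $x'\in\mathsf R(G_r,B)$.

It remains to check each $h\in\mathcal H$. By compatibility, its edge part is orthogonal to $X'_E$. Both $X$ and $Z$ vanish on pairs of distinct nonadjacent vertices. Therefore,
$$h(x',X')=(1-\lambda)\Big(h_0+\sum_{u\in C}h_ux_u\Big)+\lambda\,h(\bar x,\bar X).\tag{7}$$
Validity of $h$ gives $h(\bar x,\bar X)\ge0$ and $h_u\ge-h_0$ for all $u$. There are three cases.

*Case 1*: $h_0=0$. Both terms of (7) are nonnegative.

*Case 2*: $h_0=1$ and $|U(h)|\le2r^5$. The expression in the large parentheses is at least $1-(\sqrt r+1)r^{-7/8}\ge0$.

*Case 3*: $h_0=1$ and $|U(h)|>2r^5$. The first term is at least $-x(C)\ge-r^{1/8}$. By Lemma 5.2, the second term is at least $2r^{15/16}$.

In every case $h(x',X')\ge0$, which completes the proof. □

### 5.2 The Lower Bounds

Fix $\delta_1>\delta$, and suppose that $B$ has at most $\lceil\delta m\rceil$ rows. Let $r$ be large in terms of $\delta$ and $\delta_1$. By (5), Lemma 4.2(i) and Theorem 5.1, with probability at least $1-7/\sqrt r$ the clique $C$ satisfies both the conclusion of Theorem 5.1 and
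$$|F(B)\cap E[C]|\le\delta_1\binom r2.\tag{8}$$
We call such a clique *good* for $B$ and $\mathcal H$.

It remains to construct diffuse points on good cliques. For a single matrix, we combine Turán's theorem with the averaging argument behind supersaturation [6].

**Lemma 5.3.** *Let $k\ge2$ and $0<\delta_1<1/(k-1)$. There is a constant $\Lambda$ such that, for all large $r$, every graph with $r$ vertices and at most $\delta_1\binom r2$ edges has a random stable set $S$ of size $k$ satisfying*
$$\Pr[u\in S]\le\Lambda/r,\qquad\Pr[u,v\in S]\le\Lambda/r^2\quad(u\neq v).$$

*Proof.* Choose $\delta_2$ with $\delta_1<\delta_2<1/(k-1)$, and then $s$ with $s/(1+\delta_2(s-1))>k-1$. By Markov's inequality, a uniformly random $s$-subset of the vertices spans at most $\delta_2\binom s2$ edges with probability at least $1-\delta_1/\delta_2$. Condition on this event. By Turán's theorem, the subset contains a stable set of size $k$, which we take as $S$. The bounds hold with $\Lambda=s^2/(1-\delta_1/\delta_2)$. □

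***Proof of Theorem 3.1(ii).*** For $k=1$, the incidence vector of a single vertex suffices. For $k\ge2$, we have $\delta<1/(k-1)$, so we can choose $\delta_1$ strictly between these numbers.

Take a good clique $C$. By (8), Lemma 5.3 applies to the graph $(C,F(B)\cap E[C])$. Put $x=\mathbb E\,\chi^S$ and $X=\mathbb E\,\chi^S(\chi^S)^\top$. Then $(x,X)\in\mathcal K$, the matrix $X$ vanishes on $F(B)$, and $x(C)=k$. The point is diffuse once $r^{1/8}\ge\Lambda$. Theorem 5.1 now gives $x'\in\mathsf R(G_r,B,\mathcal H)$ with $x'(C)\ge(1-16\theta)k$. This is at least $k-\varepsilon$ for large $r$. □

***Proof of Theorem 3.3(ii).*** Choose $\delta_1>\delta$ with $1/\sqrt{\delta_1}>1/\sqrt\delta-\varepsilon$. If $7t<\sqrt r$, then some clique $C$ is good for all of $B^1,\dots,B^t$, with no cuts.

Put $c=1/(1+r\sqrt{\delta_1})$ and $x=c\chi^C$. Let $A_j$ be the $n\times n$ adjacency matrix of the edge set $F(B^j)\cap E[C]$, and define
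$$X^j=xx^\top+c^2\big(r\sqrt{\delta_1}\operatorname{Diag}(\chi^C)-A_j\big).$$
By (8), $\|A_j\|\le\|A_j\|_F\le r\sqrt{\delta_1}$, so $X^j\succeq xx^\top$. Also, $\operatorname{diag}(X^j)=x$ and $X^j$ vanishes on $F(B^j)$. For large $r$, the point $(x,X^j)$ is diffuse on $C$.

The vector $x$ is the same for every $j$. By Theorem 5.1, the point $x'=(1-16\theta)x+16\theta\bar x$ lies in every $\mathsf R(G_r,B^j)$. Finally, $x'(C)\ge(1-16\theta)cr$, which tends to $1/\sqrt{\delta_1}$ as $r\to\infty$. □

### 5.3 Aggregations of Low Leverage

A matrix that has no leverage score near one can be far worse than a deletion, however many rows it has.

**Corollary 5.4.** *If every leverage score of $B$ is at most $1-r^{-1/16}$, then $\mathsf R(G_r,B)$ has gap at least $r^{1/16}-16$. In particular, this holds whenever $B$ sums the equations over the blocks of a partition of $E$ in which every block has at least two edges.*

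*Proof.* Here $F(B)=\emptyset$. Let $c=r^{-15/16}$, $x=c\chi^C$ and $X=xx^\top+(c-c^2)\operatorname{Diag}(\chi^C)$. This point is diffuse, so Theorem 5.1 gives a feasible $x'$ with $x'(C)\ge(1-16\theta)cr=r^{1/16}-16$. For a partition, the leverage score of an edge is the reciprocal of the size of its block. □

Aggregations over edge partitions were tested computationally in [16, Appendix D], with single edges allowed as blocks. Corollary 5.4 shows that single-edge blocks are indispensable for any constant guarantee over all graphs. It also shows that Theorem 5.1 has no analogue for the graphs of Example 1, where all leverage scores equal $1/g^2$ and the gap is at most $g$.

## 6 Concluding Remarks and Future Directions

We have determined the worst-case cost of retaining a fixed fraction of the edge constraints of the theta body. Deletion is optimal for a single relaxation. It is also asymptotically optimal for closures over boundedly many relaxations on graphs of large average degree. Any better guarantee must use information about the weights or restrict the class of graphs. We close with three questions.

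i) The graphs $G_r$ are extremely large compared with $1/\delta$. Is deletion still optimal up to a constant factor when $\delta=n^{-\gamma}$ for a small fixed $\gamma>0$?

ii) Does every perfect graph have an aggregation with $\lceil\delta m\rceil$ rows and gap $O(1/\sqrt\delta)$, as in Example 1?

iii) For fixed $\delta$, does the lower bound $\lceil1/\delta\rceil-o(1)$ hold for almost all graphs on $n$ vertices?

## A Properties of the Random Graph

The eigenvalue and counting arguments below are standard in the theory of quasi-random graphs [3].

***Proof of Lemma 4.1.*** Join each pair of vertices in different parts independently with probability $p$. By Chernoff's inequality and a union bound, the following holds with probability $1-o(1)$:

$(*)$ For every $j$, each set $S\subseteq V\setminus V_j$ with $|S|\le r$ has $(1\pm N^{-1/3})p^{|S|}N$ common neighbours in $V_j$.

This gives (i) and connectivity. Adding one vertex at a time, a clique with $j$ vertices extends to $(1+o(1))\prod_{s=j}^{r-1}(p^sN)$ cliques with $r$ vertices. Dividing by the count for $j=0$ gives (ii).

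For (iii), let $H=A^{ij}-pJ$. The diagonal entries of $HH^\top$ are at most $N$. By $(*)$, the other entries are at most $3N^{2/3}$ in absolute value. Hence $\|H\|^2\le N+3N^{5/3}$.

For (iv), fix permutations $\sigma,\pi$ of $V$. Consider the ordered pairs $(u,v)$ for which $uv$ and $\sigma(u)\pi(v)$ are two different potential edges. Call such a pair *successful* if both edges are present, which happens with probability $p^2$.

Each potential edge is used by at most four pairs, so each pair shares a potential edge with at most six others. The pairs can therefore be divided into seven classes, within each of which the successes are independent. By Chernoff's inequality, a class has more than $2p^2n^2$ successes with probability at most $\exp(-p^2n^2/3)$. Since $7(n!)^2\exp(-p^2n^2/3)=o(1)$, with probability $1-o(1)$ there are at most $14p^2n^2$ successes for every $\sigma$ and $\pi$.

A doubly substochastic matrix is dominated entrywise by a doubly stochastic matrix, which is a convex combination of permutation matrices [1, Chapter II]. Substituting this combination for both occurrences of $W$ bounds the sum in (iv) by an average of numbers of successes. This proves (iv). □

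***Proof of Lemma 4.2.*** (i) Let $F_{ij}$ be the set of edges of $F$ between $V_i$ and $V_j$, and let $Y_{ij}$ indicate the event $u_iu_j\in F$. By Lemma 4.1(ii), $\mathbb E\,Y_{ij}=|F_{ij}|/(pN^2)+o(1)$. Since $m=(1+o(1))\binom r2pN^2$, the average $Y$ of the $Y_{ij}$ has mean $|F|/m+o(1)$.

Let $A$ be the adjacency matrix. For distinct $i,j,i',j'$, Lemma 4.1(ii) gives
$$\mathbb E\,Y_{ij}Y_{i'j'}=(1+o(1))N^{-4}p^{-6}\sum_{uv\in F_{ij}}\ \sum_{u'v'\in F_{i'j'}}A_{uu'}A_{uv'}A_{vu'}A_{vv'},$$
where $u\in V_i$, $v\in V_j$, $u'\in V_{i'}$ and $v'\in V_{j'}$.

Replace the four factors by $p$ one at a time. When $A_{uu'}$ is replaced and $v,v'$ are held fixed, the remaining factors and the conditions of summation form a product of a function of $u$ and a function of $u'$, both bounded by one. By Lemma 4.1(iii), the sum changes by $o(N^4)$. The other three replacements are similar. Thus $\operatorname{Cov}(Y_{ij},Y_{i'j'})=o(1)$.

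At most $r^3$ ordered pairs of index pairs intersect, so
$$\operatorname{Var}Y\le r^3\Big/\binom r2^2+o(1)\le\frac5r.$$
Chebyshev's inequality now gives (i).

(ii) Put $j=\lfloor\sqrt r\rfloor+1$. By Lemma 4.1(ii), the probability that $C$ contains $j$ vertices from one of the given sets is at most
$$n^{\sqrt r}\,(2r^5)^j\cdot2N^{-j}p^{-\binom j2}.$$
This is $o(1)$ because $j>\sqrt r$. □
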